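# Monotone Perfect Sampling of 2×2×n Contingency Tables: Lower Bounds for Fixed Orders and a Sampler with a Moving Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kijima and Matsui sample 2×n contingency tables uniformly by monotone coupling from the past in O(n³ ln N) transitions, where N is the table total. They ask about the conditional multinomial distribution on 2×⋯×2×n tables. This paper shows that their method does not extend as it stands, and repairs it.

For each k ≥ 2 we construct 2×2×2k instances on which every mixture of heat-bath updates of at most k layers needs $N^{\Omega(1/k^2)}$ steps to mix, if the updates are monotone for a common partial order with a maximum. The same bound holds for every chain, reversible or not, that changes two layers at a time and is monotone for the cumulative-sum order of some arrangement of the layers.

If the order may change during the run, then O(n³ ln N) transitions suffice for all log-concave layer weights, without sorting. For large N this is optimal in the worst case among table-independent schedules of two-layer heat-bath updates that respect a sequence of cumulative-sum orders.

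## 1 Introduction

In this paper, we study how far the perfect sampler of Kijima and Matsui [5] extends beyond the uniform distribution. We prove three results for tables with n layers and total N.

1. For the conditional multinomial distribution on 2×2×n tables, three broad classes of monotone chains need time exponential in ln N (Theorem 3.1). Two of the classes allow any partial order with a maximum. The third allows any transition probabilities on two-layer moves.
2. If the partial order moves at random, there is a perfect sampler using O(n³ ln N) expected transitions for all log-concave layer weights (Theorems 4.1 and 5.1). For the conditional multinomial distribution, it runs in expected polynomial time.
3. No table-independent schedule of two-layer heat-bath updates and cumulative-sum orders improves on n³ ln N in the worst case (Theorem 5.4).

Dyer and Greenhill [3] sampled two-rowed tables approximately by resampling a random pair of columns. Kijima and Matsui [5] allowed only consecutive pairs. This makes the chain monotone, so that coupling from the past (CFTP) [11] applies. Their time bound requires sorted column sums, and their experiments show a severe slowdown otherwise.

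Matsui, Matsui and Ono [8] proved that the chain on all pairs of layers mixes in O(n² ln N) steps for the conditional multinomial distribution on 2×⋯×2×n tables. For 2×2×n tables, this is the null distribution in the exact test for a common odds ratio. Polynomial time perfect sampling from it is posed as an open problem in [5]. Kijima and Matsui [6] later proved that the consecutive chain is monotone for all log-concave weights, but their polynomial bound needs an additional hypothesis. Our first result shows that no sorting rule can replace that hypothesis. Our second removes it by changing the chain.

The change is a single coin toss. Whenever two consecutive layers are resampled, they also exchange places in the order with probability 1/2. The update is monotone from the old order to the new one. Moreover, the new cumulative sum is on average the midpoint of its neighbours, whatever the weights are. Wilson's analysis of lattice paths [14] then applies. Markov maps that exchange neighbouring parameters were used for another purpose by Petrov and Saenz [10].

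There are routes to exact sampling that use no coupling, such as rejection from independent variables [1] and general reductions to rapid mixing [4]. We do not claim the fastest sampler. Our subject is the reach of monotone coupling.

Section 2 fixes notation, and Section 3 proves the lower bound for fixed orders. Section 4 describes the sampler, and Section 5 bounds its cost from both sides.

## 2 Review of Tables and Monotone Chains

Let $n\ge2$, and let $s_1,\dots,s_n$ and $r\le\sum_j s_j$ be positive integers. Let $w_j$ be positive on $\{0,\dots,s_j\}$ and zero elsewhere. We assume that $w_j$ is *log-concave*, that is, $w_j(x+1)/w_j(x)$ is nonincreasing on this range. Define

$$\Xi=\Big\{x\in\mathbb Z^n \;\Big|\; 0\le x_j\le s_j,\ \sum_j x_j=r\Big\},\qquad \pi(x)\propto\prod_j w_j(x_j).$$

We call the indices *layers*. Constant weights give the uniform distribution on 2×n tables with column sums $s_j$.

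Consider 2×⋯×2×n tables with all line sums prescribed. Two possible values of a layer differ by a multiple of the ±1 checkerboard array, so layer j is described by one integer $x_j$. The line sums across layers fix $\sum_jx_j$. The *conditional multinomial distribution* weights a table by the reciprocal of the product of the factorials of its entries. After layers with only one possible value are deleted, it has the above form. We write N for the table total, and for general weights we put $N=\sum_js_j$. In both cases $n,r\le N$.

Our examples use the 2×2 layers

$$\begin{pmatrix}x_j&s_j-x_j\\ s_j-x_j&c_j+x_j\end{pmatrix},\qquad \rho_j(x):=\frac{w_j(x+1)}{w_j(x)}=\frac{(s_j-x)^2}{(x+1)(c_j+x+1)}.\tag{1}$$

For a set B of layers, a *B-fibre* is a class of tables that agree outside B. The *heat-bath kernel* $H_B$ samples from π conditioned on the current B-fibre. The *mixing rate* τ of a chain with stationary distribution π is the first time at which it is within total variation distance 1/e of π from every initial state. We allow τ = ∞.

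A kernel P *carries* a partial order ≽ to a partial order ≽′ if PF is ≽-increasing for every ≽′-increasing function F. Here "increasing" is meant in the weak sense. If the two orders coincide, P is *monotone*. Monotone kernels are closed under products, convex combinations and limits.

Monotone CFTP requires an order with a maximum and a minimum, and a random update function that preserves it. The resulting kernel is monotone, and the expected coalescence time is Ω(τ). If the layers to be updated are chosen independently of the table, as in [5, 6], then the kernel for each choice is monotone as well.

For a permutation σ of the layers, define

$$f^\sigma_x(i)=x_{\sigma(1)}+\dots+x_{\sigma(i)}\qquad(0\le i\le n).$$

The *cumulative-sum order* is given by $x\succeq_\sigma z$ if and only if $f^\sigma_x\ge f^\sigma_z$. We use the following facts.

**Lemma 2.1** ([5, Lemmas 4.1 and 4.2]) *The order $\succeq_\sigma$ has a maximum $U_\sigma$ and a minimum $L_\sigma$, obtained by filling the layers greedily from the front and from the back. If $x\succeq_\sigma z$, then z can be raised to x within Ξ by steps that add one to a single cumulative sum.*

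## 3 Slow Mixing under a Fixed Order

In this section, we prove the following lower bound.

**Theorem 3.1** *For each k ≥ 2, there are margins of 2×2×2k tables, with N arbitrarily large, that have the following property. Let P be a chain whose stationary distribution is the conditional multinomial distribution π. Then $\tau\ge\frac12N^{1/(8k^2)}$ in each of these cases.*

*(a) P is a convex combination of kernels $H_B$ with |B| ≤ k, all monotone for one partial order with a maximum.*

*(b) P is a convex combination of kernels $P_B$ with |B| = 2, all monotone for one partial order with a maximum. Each $P_B$ changes only the layers in B, preserves π, and is irreducible on every B-fibre.*

*(c) P changes at most two layers per step and is monotone for $\succeq_\sigma$ for some σ.*

In case (c), the pair need not be consecutive, and its choice may depend on the whole table. Cases (b) and (c) allow nonreversible chains.

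We first describe the instance. Put n = 2k, and in this section number the layers 0, …, n−1. Take an integer $Q\ge8n^2$, and in (1) set

$$s_j=Q^j,\quad c_j=Q^{2j^2+2j}\quad(j\ge1),\qquad S=\sum_{j\ge1}s_j,\qquad s_0=4S,\quad c_0=0,\quad r=2S.$$

Then $(x_1,\dots,x_{n-1})$ ranges over the whole box $\prod_{j\ge1}\{0,\dots,s_j\}$, and it determines $x_0\in[S,2S]$. The total satisfies $N=10S+\sum_jc_j\le Q^{2n^2}=Q^{8k^2}$.

The idea is that a full layer i ≥ 1 can be emptied quickly only into layer 0. The layers 1, …, i−1 are too small to carry its contents, and the layers above i almost never accept a unit. Indeed, put $\varepsilon=2/Q^2$. Whenever l < j and both tables lie in Ξ,

$$\pi(x+e_j-e_l)\le\varepsilon\,\pi(x).\tag{2}$$

To see this, note that the ratio of the two probabilities is $\rho_j(x_j)/\rho_l(x_l-1)$. The numerator is at most $s_j^2/c_j=Q^{-2j^2}$. If l = 0, the denominator is at least 1, because $x_0\le2S$. If l ≥ 1, it is at least $1/(s_l(c_l+s_l))\ge\frac12Q^{-2l^2-3l}$, and $2j^2\ge2l^2+3l+2$.

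**Lemma 3.2** *Let P preserve π. Assume that P changes at most two layers per step, or is a convex combination of heat-bath kernels. Suppose that for some i ≥ 1, every transition that changes $x_0$ changes $x_i$ by at most one. Then τ ≥ Q/2.*

**Proof:** Let G be the set of tables with $x_j=0$ for all j > i. We first show that $P(x,\Xi\setminus G)\le n^2\varepsilon$ for x ∈ G.

1. Suppose that P changes at most two layers. A move out of G leads to $x'=x+\delta(e_j-e_l)$ with l ≤ i < j and δ ≥ 1. Stationarity gives $\pi(x)P(x,x')\le\pi(x')$, so $P(x,x')\le\varepsilon^\delta$ by (2). Summing over δ and at most n²/4 pairs (l, j) gives the claim.

2. Suppose that $P=H_B$, and let x′ ∉ G lie in the B-fibre of x. Then B contains some j > i with $x'_j>0$ and some l ≤ i with $x'_l<x_l$. The table $x''=x'-e_j+e_l$ lies in the same fibre, and $\pi(x')\le\varepsilon\pi(x'')$. Each x″ arises from at most n² tables x′. This gives the claim for $H_B$, and hence for convex combinations.

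Start the chain with $x_i=Q^i$ and $x_j=0$ for j ≠ 0, i. A transition within G lowers $x_i$ by at most $\max\{1,s_1+\dots+s_{i-1}\}\le2Q^{i-1}$. So at any time t < Q/2, we have $x_i>0$ unless the chain has left G. The latter event has probability at most $n^2/Q\le1/8$.

On the other hand, moving one unit from layer i to layer 0 is injective, so (2) gives $\pi(x_i>0)\le\varepsilon$. The total variation distance at time t is therefore at least $7/8-\varepsilon>1/e$. □

Next, we show that monotonicity forbids direct access to layer 0 for all layers at once. The obstruction is that a cycle of three negative dependences has negative sign, whatever partial order is used.

**Lemma 3.3** *Fix a partial order on Ξ with a maximum. There is a layer i ≥ 1 such that no kernel $H_B$ with $\{0,i\}\subseteq B$ and |B| ≤ k is monotone.*

**Proof:** Suppose otherwise. Choose a minimal family $B_1,\dots,B_q$ of sets of size at most k that contain 0, have monotone heat-bath kernels, and cover all layers. Since 2(k−1) < n−1, we have q ≥ 3. For a = 1, 2, 3, let $S_a$ consist of the layers covered only by $B_a$. These three sets are nonempty and disjoint.

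If B and B′ both contain 0, then every (B∪B′)-fibre is a box, on which $(H_B+H_{B'})/2$ is irreducible and aperiodic. The powers of this kernel converge to $H_{B\cup B'}$. Taking the union of all members of the family except $B_a$, we find that

$$\Pi_aF=\mathrm E_\pi[F\mid x_j,\ j\in S_a]$$

defines a monotone kernel. Hence $T=\Pi_1\Pi_2\Pi_3$ is monotone.

Put $y_a=\sum_{j\in S_a}x_j$, with range $\{0,\dots,m_a\}$. For a ≠ b, the joint law of $(y_a,y_b)$ is positive on the product of the ranges. It has the form

$$u_a(y_a)\,u_b(y_b)\,v(r-y_a-y_b),$$

where v is the convolution of the weights outside $S_a\cup S_b$.

By (1), each sequence $x!\,w_j(x)$ is log-concave. Walkup's theorem [12] states that this property is preserved when the $w_j$ are convolved. Thus $t!\,v(t)$ is log-concave, and v is strictly log-concave on its support. When $y_a$ increases by one, the conditional law of $y_b$ is therefore multiplied by a strictly decreasing function. It follows that

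$$\pi(y_b\ge h\mid y_a)\ \text{ is strictly decreasing in }y_a\qquad(1\le h\le m_b).\tag{3}$$

Now work with functions modulo constants. Let $V_a$ be the space of functions of $y_a$, with basis $\mathbf 1[y_a\ge h]$, $1\le h\le m_a$. By (3), the map $\Pi_a:V_b\to V_a$ has a strictly negative matrix. The restriction of T to $V_1$ is a product of three such matrices, so it is strictly negative too. By the product form of π, the whole image of T lies in $V_1$.

Perron's theorem shows that T has a simple eigenvalue −μ < 0, and that all its other eigenvalues have smaller modulus. Let g be an eigenvector for −μ; it is nonconstant. Increasing functions span all functions, so some increasing F satisfies $(-\mu)^{-t}T^tF\to cg$ with c ≠ 0.

Each $\mu^{-t}T^tF$ is increasing. Taking t even and then odd, we see that both cg and −cg are increasing. Thus g agrees everywhere with its value at the maximum element. This contradicts the fact that g is nonconstant. □

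For cumulative-sum orders, we need no assumption on the transition probabilities.

**Lemma 3.4** *Let P change at most two layers per step and be monotone for $\succeq_\sigma$. Then P never transfers more than one unit between layers that are not consecutive in σ.*

**Proof:** Every move adds to $f^\sigma$ a multiple of the indicator of an interval. Call a move *large* if it adds $\delta\mathbf 1_I$ with δ ≥ 2 and |I| ≥ 2.

Suppose that x has a large move to x′, and let z ∈ Ξ satisfy $f^\sigma_z=f^\sigma_x+e_l$. Apply monotonicity to the indicator of $\{y\mid y\succeq_\sigma x'\}$. This gives a move from z to some $z'\succeq_\sigma x'$, and hence

$$f^\sigma_{z'}-f^\sigma_z\ge\delta\mathbf 1_I-e_l .$$

The right side is positive throughout I and equals δ somewhere in I. So the move from z is also large.

By Lemma 2.1, we can repeat this argument until we reach $U_\sigma$. But no move from $U_\sigma$ raises a cumulative sum. Hence there are no large moves. Downward moves are treated in the same way, using $L_\sigma$. □

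**Proof of Theorem 3.1:** We verify the hypothesis of Lemma 3.2.

In case (a), Lemma 3.3 gives a layer that is never updated together with layer 0. In case (b), the powers of $(I+P_B)/2$ converge to $H_B$. So each $H_B$ is monotone, and Lemma 3.3 applies again. In case (c), some layer is not next to layer 0 in σ, because n ≥ 4, and Lemma 3.4 applies to that layer.

In all cases $\tau\ge Q/2\ge\frac12N^{1/(8k^2)}$. □

## 4 Perfect Sampler with a Moving Order

In this section, the weights are arbitrary log-concave weights, and the layers are again numbered 1, …, n.

Along with the table, we keep a permutation σ, which is shared by all coupled trajectories. One transition uses independent random data λ = (i, ξ, E). Here i is uniform on {1, …, n−1}, ξ is a fair coin, and $E_0,\dots,E_r$ are independent exponential variables of mean one. Section 5 shows how to avoid generating all of the $E_y$.

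The transition (σ, x) ↦ (σ′, x′) is defined as follows. If ξ is heads, obtain σ′ by exchanging the entries of σ in positions i and i+1. Otherwise put σ′ = σ. Let

$$a=\sigma'(i),\quad b=\sigma'(i+1),\quad p=f^\sigma_x(i-1),\quad q=f^\sigma_x(i+1),$$

$$W_x(y)=w_a(y-p)\,w_b(q-y).$$

Let $y_x$ be the smallest maximizer of $W_x(y)/E_y$. Put $x'_a=y_x-p$ and $x'_b=q-y_x$, and leave the other layers unchanged. Then

$$f^{\sigma'}_{x'}(i)=y_x,\qquad f^{\sigma'}_{x'}(l)=f^\sigma_x(l)\quad(l\ne i).\tag{4}$$

The probability that $y_x=y$ is proportional to $W_x(y)$. Hence, given i and either outcome of ξ, the table is updated by the same kernel $H_{\{\sigma(i),\sigma(i+1)\}}$.

We use this transition in Wilson's read-once form of CFTP [13]. Put $t_0=\lceil\frac14n^3\ln(rn^2)\rceil$.

**Procedure Round(X)**

Step 1. Set σ := id, $U:=U_\sigma$, $L:=L_\sigma$ and Y := X.

Step 2. Repeat the following $t_0$ times. Draw a fresh λ, update U, Y and L with it, and replace σ by σ′.

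Step 3. Report Y. Declare *success* if U = L.

**Algorithm 1**

Step 1. Call Round($U_{\rm id}$) until a call succeeds. Let X be the table reported by that call.

Step 2. Call Round(X).

Step 3. (a) If the call succeeded, return its input X and stop.
(b) Otherwise, replace X by the reported table and go to Step 2.

**Theorem 4.1** *For all log-concave weights, Algorithm 1 stops with probability one, and its output has distribution exactly π.*

The proof rests on the following form of monotonicity.

**Lemma 4.2** *For every λ, if $x\succeq_\sigma z$, then $x'\succeq_{\sigma'}z'$.*

**Proof:** By (4), it suffices to show that $y_x\ge y_z$. For a log-concave w, the product $w(\alpha)w(\beta)$ does not decrease when α and β move closer together with their sum fixed. The values of p and q for x are at least those for z. Applying this fact to $w_a$ and to $w_b$, we get

$$W_x(u)W_z(v)\le W_x(v)W_z(u)\qquad(u<v).\tag{5}$$

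Suppose that $u=y_x<y_z=v$. Then $W_x(u)/E_u\ge W_x(v)/E_v$ with $W_x(u)>0$, and $W_z(v)/E_v>W_z(u)/E_u$. Multiplying these inequalities contradicts (5). □

**Proof of Theorem 4.1:** Let K be the kernel of one round. Given the values of i and ξ at all steps, a round applies a fixed sequence of heat-bath kernels. Hence πK = π.

The trajectories of U and L do not depend on X. Their probability θ of success is at least 3/4, by Lemma 5.2 below. By Lemma 4.2, the relation $U\succeq_\sigma Y\succeq_\sigma L$ holds throughout a round. So, on success, the reported table has a law ν that does not depend on X.

Write $K(x,\cdot)=\theta\nu+(1-\theta)R(x,\cdot)$, where R is the kernel conditioned on failure. Iterating the identity $\pi=\theta\nu+(1-\theta)\pi R$ gives

$$\pi=\sum_{j\ge0}\theta(1-\theta)^j\,\nu R^j .$$

The right side is the law of the output. □

## 5 Expected Running Time

We now bound the cost of Algorithm 1. No condition on the arrangement of the layers is assumed.

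**Theorem 5.1** *For all log-concave weights, Algorithm 1 makes O(n³ ln N) transitions in expectation. It uses O(n³ ln² N) expected operations, where an arithmetic operation, a logarithm, a uniform random number and an evaluation of a weight each count as one. For the conditional multinomial distribution on 2×⋯×2×n tables, its expected bit complexity is polynomial in the input length.*

First, we estimate the coalescence probability.

**Lemma 5.2** *After t transitions of a round,*

$$\Pr(U\ne L)\le\frac{rn(n+1)}6\Big(1-\frac4{n^2(n-1)}\Big)^t .$$

*In particular, a round fails with probability at most 1/4.*

**Proof:** Fix σ, x and i. Let m be the expected new value of layer σ(i). It does not depend on the coin. The expectation of $y_x$ is p + m on tails and q − m on heads. Hence

$$\mathrm E\big[f^{\sigma'}_{x'}(i)\big]=\tfrac12\big(f^\sigma_x(i-1)+f^\sigma_x(i+1)\big).\tag{6}$$

Put $d(i)=f^\sigma_U(i)-f^\sigma_L(i)$. It is nonnegative by Lemma 4.2, and d(0) = d(n) = 0. Let $D=\sum_ii(n-i)d(i)$. The second difference of i(n−i) is −2, and $i(n-i)\le n^2/4$. Thus (6) and summation by parts give

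$$\mathrm E[D'\mid\sigma,U,L]=D-\frac1{n-1}\sum_id(i)\le\Big(1-\frac4{n^2(n-1)}\Big)D .$$

Initially $D\le rn(n^2-1)/6$, and U ≠ L implies D ≥ n−1. Markov's inequality gives the first claim. The second follows from $n(n+1)/6\le n^2/4$ and the choice of $t_0$. □

Next, we implement a transition. We combine A* sampling [7] with a dyadic envelope of the kind used in [2].

**Lemma 5.3** *One transition of three given tables can be simulated in O(ln N) expected operations. For conditional multinomial weights, it can be simulated in expected polynomial time using fair random bits.*

**Proof:** Let W be one of the three functions $W_x$. Find a mode m by binary search on W(y+1)/W(y), and rescale so that W(m) = 1.

On the support of W, define h(m) = 1, and $h(y)=W(m\pm2^j)$ when $2^j\le\pm(y-m)<2^{j+1}$. Write |h| and |W| for the sums of these functions. Unimodality gives W ≤ h and |h| ≤ 2|W|. Let g be the average of the three probability distributions h/|h|. It has O(ln N) constant pieces, and $W/g\le3|h|$ for each of the three functions.

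Let $Y_1,Y_2,\dots$ be independent samples from g. Let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate one. The variables

$$E_y=g(y)\min\{T_l\mid Y_l=y\}\qquad(g(y)>0)$$

are independent exponentials of mean one. So, for each W, it suffices to maximize $W(Y_l)/(g(Y_l)T_l)$ over l.

The l-th and all later scores are at most $3|h|/T_l$. We may therefore stop once this bound falls below the best score seen. The maximum score equals $|W|/E^*$, where E\* is exponential of mean one. Thus we stop no later than the first l with $T_l>6E^*$. Since

$$\Pr(T_l\le6E^*)\le\Pr(T_l\le l/2)+\Pr(E^*\ge l/12),$$

the number of points used has an exponential tail. This proves the first claim.

For conditional multinomial weights, W(y+1)/W(y) is an explicit rational number. By Stirling's series, ln W(y) can be computed within $2^{-b}$ in time polynomial in b and the input length. Replace each value of h by a power of two between $\max\{h,1/(N+1)\}$ and four times that number. Then |h| ≤ 12|W|, and the values of g are rationals with O(ln N) bits. We apply the stopping test with a safety factor of two, so that low precision suffices for it.

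It remains to identify the largest of the scores $W(y)/E_y$. Put $p_y=W(y)/|W|$. The largest score exceeds all others by a factor $e^\eta$ with probability

$$\sum_y\frac{p_y}{p_y+e^\eta(1-p_y)}\ge e^{-\eta}.$$

We generate random digits on demand, and double the precision of the logarithms of the scores until the winner is certain. Precision b is insufficient with probability $O(2^{-b})$.

The cost is polynomial in the input length, the final precision, the number of points, the last $T_l$, and $|\ln T_1|$. The last four quantities have exponential tails, so the expected cost is polynomial. □

**Proof of Theorem 5.1:** The expected number of rounds is 2/θ ≤ 8/3, and each round has $t_0=O(n^3\ln N)$ transitions. The bounds of Lemma 5.3 hold conditionally on the past. Summing them over the transitions proves the theorem. □

Lastly, we show that a better choice of pairs and orders cannot help. A *schedule* is a sequence $\sigma_0,B_1,\sigma_1,B_2,\dots$ of permutations and pairs of layers such that $H_{B_t}$ carries $\succeq_{\sigma_{t-1}}$ to $\succeq_{\sigma_t}$. By Lemma 4.2, each round of Algorithm 1 follows a random schedule.

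**Theorem 5.4** *There is a constant c > 0 for which the following holds for all large n. In (1), take $s_j=s$, $c_j=0$ and r = ns/2, where $s\ge n^5$ is even. Run any schedule from $U_{\sigma_0}$ and from $L_{\sigma_0}$, under any coupling. At every time $t\le cn^3\ln N$, the two tables differ with probability at least 1/2.*

By conditioning, the theorem also covers random schedules chosen independently of the table. Its proof uses a deterministic lemma, in the spirit of the cubic bound on mass movement in [9].

**Lemma 5.5** *Let $v\in\mathbb R^n$ be nonincreasing with sum zero. Put*

$$h(i)=v(1)+\dots+v(i),\qquad I=\{i\mid n/4\le i\le3n/4\},\qquad A=\sum_{i\in I}h(i).$$

*Any sequence of at most n³/5000 averagings of two consecutive entries reduces A by at most one half.*

**Proof:** Let H be the initial maximum of h. Since h is concave, it is at least H/4 on I. Also |I| ≥ n/3, so A ≥ nH/12.

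Averaging entries i and i+1 keeps v nonincreasing. It lowers h(i) by $\delta=(v(i)-v(i+1))/2$ and changes no other value of h. Put M = 4H/n. At all times and for all i ∈ I,

$$-M\le-\frac{h(i)}{n-i}\le v(i+1)\le v(i)\le\frac{h(i)}i\le M .$$

Define the convex function ψ by $\psi(z)=z^2$ for |z| ≤ M, and $\psi(z)=2M|z|-M^2$ otherwise. Initially,

$$\sum_j\psi(v(j))\le2M\sum_j|v(j)|=16H^2/n .$$

No averaging increases this sum, and an averaging at i ∈ I decreases it by 2δ². Hence $\sum\delta^2\le8H^2/n$, where the sum is over the averagings in I. By the Cauchy–Schwarz inequality, t averagings lower A by at most $H\sqrt{8t/n}$. For t ≤ n³/5000, this is at most nH/24. □

**Proof of Theorem 5.4:** We first determine all schedules. Suppose that $H_{\{a,b\}}$ carries $\succeq_\sigma$ to $\succeq_{\sigma'}$, and let J be a prefix of σ′.

The layers are identical. So the kernel maps the function $\sum_{j\in J}x_j$ to $\sum_ju_jx_j$, where u is the indicator of J with its entries a and b averaged. This linear function must be $\succeq_\sigma$-increasing. By moving one unit in the table (s/2, …, s/2), we see that u is nonincreasing along σ.

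Some prefix J contains exactly one of a and b. For any such J, the layers a and b must occupy positions |J| and |J|+1 of σ, so this J is unique. Every other prefix of σ′ is also a prefix of σ. Thus a and b are consecutive in σ, and σ′ differs from σ at most by their exchange.

For the trajectory from $U_{\sigma_0}$, let $V_t(j)=x_{\sigma_t(j)}-s/2$ at time t, and put $v_t=\mathrm E V_t$. Then $v_t$ is obtained from $v_{t-1}$ by averaging two consecutive entries. For the trajectory from $L_{\sigma_0}$, the corresponding mean is $-v_t$.

Initially $\max h\ge ns/6$, so $A\ge n^2s/72$. Let $t\le\lfloor n^3/5000\rfloor\lfloor\frac14\log_2s\rfloor$. Repeated use of Lemma 5.5 gives $\max h\ge A/n\ge ns^{3/4}/72$ at time t. Therefore

$$\|v_t\|_2^2\ge\frac{(2\max h)^2}n\ge\frac{ns^{3/2}}{1296}.\tag{7}$$

We next bound the fluctuations. Let Z be the new value of a layer in one update, given that the pair has sum m. By the symmetry x ↦ s − x, we may assume m ≤ s. By (1), the function

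$$\kappa(z)=(z+1)\frac{\Pr(Z=z+1)}{\Pr(Z=z)}=\frac{(s-z)^2(m-z)^2}{(z+1)(s-m+z+1)^2}$$

is nonincreasing on {0, …, m}. Hence

$$\mathrm E[Z(Z-1)]=\mathrm E[Z\kappa(Z)]\le\mathrm EZ\cdot\mathrm E\kappa(Z)=(\mathrm EZ)^2,$$

and so Var Z ≤ EZ ≤ s.

Each step applies an orthogonal projection to $V_t$ and adds a conditionally centred vector of mean square at most 2s. It follows that $\mathrm E\|V_t-v_t\|_2^2\le2st$. The same bound holds for the other trajectory.

If the two tables agree, one of them is at distance at least $\|v_t\|_2$ from its mean. By (7) and Chebyshev's inequality, this has probability at most

$$\frac{4st}{\|v_t\|_2^2}\le\frac{n^2\log_2s}{\sqrt s}\le\frac{\log_2s}{s^{1/10}} .$$

This is below 1/2 for large n. Since N = 2ns, we have ln s = Θ(ln N), and the theorem follows. □

## 6 Discussions

We have shown that monotone CFTP with two-layer heat-bath updates needs a moving order to handle the conditional multinomial distribution. With moving cumulative-sum orders, its worst-case number of transitions is Θ(n³ ln N) for large N.

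The moving order also removes the sorting step in the uniform case. For r = 500 and s = (500, 1, 1, 498), Kijima and Matsui report an average coalescence time of about two million steps. For our chain on the same input, summing the bound of Lemma 5.2 gives an expectation of at most 102.

The counterexample needs 2×2 layers. For 2×n tables, the conditional multinomial weights are $\binom{s_j}{x}$, and a fixed order suffices. Sort the $s_j$ in decreasing order and never exchange layers. In (6), the two neighbours then have weights 1 − α and α, where $\alpha=s_i/(s_i+s_{i+1})\ge1/2$. The function $\varphi(i)=n^2-i^2$ satisfies

$$(1-\alpha)\varphi(i-1)+\alpha\varphi(i+1)\le\varphi(i)-1.$$

By induction, $\mathrm E\,d(i)\le r(1-n^{-3})^t\varphi(i)$ after t steps, which gives coalescence in O(n³ ln N) expected transitions.

Theorem 3.1 has two limitations. First, it concerns the worst initial state, which is what CFTP must handle; in our example, π itself is concentrated on one table. Second, it does not allow arbitrary transition probabilities and an arbitrary partial order at the same time. We do not know whether the bound holds in that generality.

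The other problem posed in [5] concerns m×n tables. It remains to be seen whether some family of orders, changing along the run, gives an efficient perfect sampler there.
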